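# Exact Learning of Uncertain Transition Models under Arbitrary Feedback via Backward Feature Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive planner must learn its transition model from trajectories that its own decisions have shaped. We consider a state-dependent event probability that is a weighted sum of $m$ unknown conjunctions, each testing at most $k$ of $d$ state components, with weights of denominator at most $Q$. Components are updated one at a time in random order, and every outcome of an update has probability at least $\sigma$. Beyond this, the dynamics and the policy may depend on the entire history in any way. We recover the event probability exactly from one logged trajectory of length $\tilde O(d)(mQ\sigma^{-k})^{O(1)}$, in time $\tilde O(d^2)(mQ\sigma^{-k})^{O(1)}$. No mixing, stationarity, reversibility, locality or query access is required. We also prove that the dependence on $Q$ is unavoidable: feedback acting through very small weights can conceal a large model error for $\sqrt Q$ steps.

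## 1 Introduction

A team of unmanned aerial vehicles on a long mission has to learn when failures are likely while it is flying. Ure, Geramifard, Chowdhary and How [19] model this as a Markov decision process (MDP) whose transitions are known except for the probability $p$ of an event, which varies with the state. They estimate $p$ by incremental feature dependency discovery (iFDD), which builds conjunctions of simple features, and they replan as the estimate changes. Their convergence theorem is asymptotic and holds for a fixed ergodic policy. It leaves open whether the right conjunctions can be found at a cost governed by their number, while the planner keeps changing the policy.

To see the difficulty, suppose that a communication link tends to fail under a few particular combinations of vehicle modes. With independent samples, finding combinations of order $k$ includes the sparse noisy parity problem, for which statistical query algorithms need $d^{\Omega(k)}$ resources [3]. A trajectory should help, because one can compare the failure rate before and after a few vehicles change mode. However, the planner responds to those changes by moving the other vehicles. Its response can cancel a real dependency or imitate one that does not exist. Waiting for $k$ specified vehicles to move with no intervening response again takes about $d^k$ steps.

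This paper removes that obstacle by reading the trajectory backward from each observation. The resulting estimator, backward feature discovery (BFD), recovers $p$ exactly, including at unvisited states, under every noisy feedback law (Theorem 1). The exponents of $d$ and $m$ in its cost do not depend on $k$. In particular, decision trees of logarithmic depth are learnable in polynomial time from any such trajectory when $\sigma$ is fixed and $Q$ is polynomial. An exact planner using the estimate becomes optimal after polynomially many real interactions (Corollary 1).

The cost of BFD depends on the precision of the weights. We show that this is inherent in closed-loop data. Without a precision bound, uniform estimation can need more samples than any fixed polynomial in $d$ and $m$ (Theorem 2). Even prediction under the data-collecting policy is then as hard as learning juntas under arbitrary distributions (Theorem 3).

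## 2 Related Work

### 2.1 Feature Discovery and Adaptive Control

iFDD was introduced for value functions [11] and applied to transition models in [19]. Batch-iFDD [12] bounds the improvement from adding a feature under a fixed policy. These results do not bound the total cost by a polynomial in the number of true features. That feedback can prevent identification is classical [4]. Our lower bounds concern noisy systems in which identification is possible but slow.

### 2.2 Structure Learning in Factored MDPs

Standard methods with guarantees enumerate candidate parent sets [17, 18], and tree-induction methods [9] avoid the enumeration heuristically. Here $p$ may have $mk$ parents. Even after those parents are identified, regression on all their conjunctions costs $(mk)^{O(k)}$.

### 2.3 Learning from Random Walks and Dynamics

Bshouty, Mossel, O'Donnell and Servedio [6] learn decision trees and DNF formulas from the uniform random walk. See [1, 8] for juntas in that model. Kanade and Mossel [15] learn juntas from Gibbs samplers. For independent samples from suitable graphical models, low-degree methods give quasipolynomial algorithms [7].

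The closest work technically is that of Gaitonde, Moitra and Mossel [10], which builds on [5]. They learn bounded-degree Markov random fields from Glauber dynamics. We borrow two of their ideas: estimating a squared local effect from nearby observations, and deriving anti-concentration of polynomials from the unpredictability of updates. Lemma 2 is a version of the second.

### 2.4 Learning with Queries

Kushilevitz and Mansour [16] search for large coefficients by estimating squares. Awasthi, Feldman and Kanade [2] grow the monomials of a sparse polynomial by testing derivatives with local queries. BFD has a similar outer search and uses inverse-probability weights [14].

The new ingredient is a way to obtain high-order derivatives passively, unaffected by feedback, from update patterns that occur with inverse-polynomial probability. We know of no earlier polynomial bound for this class under arbitrary history-dependent dynamics.

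## 3 Problem Definition

### 3.1 Closed-Loop Trajectories

The event probability depends on a vector $x\in\{0,\dots,q-1\}^d$, where $d,q\ge2$. Let $X_t$ be this vector at time $t$, with $X_0$ arbitrary. Let $\mathcal H_t$ be the history through time $t$. It may include further state variables, actions, and the planner's memory and random seed. Each step $t\ge1$ satisfies three conditions.

- **(A1)** A uniformly random component $I_t$ is selected. The indices after time $t$ are i.i.d. and independent of $\mathcal H_t$, for every $t\ge0$.
- **(A2)** Given $\mathcal H_{t-1}$ and $I_t$, that component is redrawn from a distribution $\kappa_t$, and the others are unchanged. Here $\kappa_t$ is any function of $\mathcal H_{t-1}$ and $I_t$ with $\kappa_t(v)\ge\sigma$ for all $v$.
- **(A3)** Given $\mathcal H_{t-1}$, $I_t$ and $X_t$, the event indicator $\zeta_t$ is Bernoulli with mean $p(X_t)$.

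We call $(I_t)$ the *schedule* and the rule producing $\kappa_t$ the *controller*. Note that $q\le1/\sigma$.

The estimator sees $I_t$, $X_t$, $\zeta_t$ and the probability $\kappa_t(X_t(I_t))$ of the realized update. This probability is available when the agent knows its own policy and, as in [19], the transition model is known once the event outcome is given.

### 3.2 Sparse State-Correlated Uncertainties

A *literal* is a pair $\ell=(i,v)$ with $v\ne0$. A *conjunction* $S$ is a set of literals on distinct components. Its feature is $\phi_S(x)=\prod_{(i,v)\in S}\mathbf 1[x_i=v]$. Every function has a unique expansion

$$g=\sum_S\theta_S(g)\,\phi_S .$$

The *order* of $g$ is the largest $|S|$ with $\theta_S(g)\ne0$. For positive integers $m,k,Q$, let $\mathcal P(m,k,Q)$ contain the functions with values in $[0,1]$ that have order at most $k$ and at most $m$ nonzero weights, each a fraction with denominator at most $Q$.

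For example, take a depth-$k$ decision tree whose leaf probabilities are multiples of $1/Q$. Substituting $\mathbf 1[x_i=0]=1-\sum_{v\ne0}\mathbf 1[x_i=v]$ shows that it lies in $\mathcal P(q^{2k},k,Q)$.

### 3.3 Outline of the Approach

Start at an observation and go back to the last update of a component on which $p$ depends. Nothing the controller did afterward affected $p$, so the randomness of that update measures a derivative of $p$ without bias. Now go back to the last update on which *this derivative* depends, and repeat.

We cannot choose which conjunction this walk builds. However, it must end at one of the $m$ true conjunctions, so some true conjunction is reached often. BFD learns the likely routes of the walk, measures the weight at the end of one route, subtracts that term, and starts again.

## 4 Estimation and Planning Methods

### 4.1 The Backward Walk

For $\ell=(i,v)$, put $\partial_\ell g(x)=g(x^{i\to v})-g(x^{i\to0})$. Composing these operators gives

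$$\partial_Sg=\sum_{T\supseteq S}\theta_T(g)\,\phi_{T\setminus S}.\tag{1}$$

The *link* $L(S)$ of $S$ in $g$ is the set of literals $\ell\notin S$ such that $S\cup\{\ell\}\subseteq T$ for some $T$ with $\theta_T(g)\neq0$. Let $V(S)$ be the set of their components. Eq. 1 and the definition give three facts.

- **(F1)** $\partial_Sg$ depends only on components in $V(S)$.
- **(F2)** If $S'\subseteq S$, then $V(S)\subseteq V(S')$. Also, $V(S)$ contains no component of $S$.
- **(F3)** A literal $\ell$ on a component outside $S$ lies in $L(S)$ if and only if $\partial_{S\cup\{\ell\}}g\not\equiv0$.

For a step $u$ with $I_u=i$ and a literal $\ell=(i,v)$, define

$$W_u(\ell)=\frac{\mathbf 1[X_u(i)=v]-\mathbf 1[X_u(i)=0]}{\kappa_u(X_u(i))}.$$

The *walk of $g$ from time $t$* starts with conjunction $S=\emptyset$, clock $c=t$ and multiplier $W=1$. While $V(S)\ne\emptyset$, it performs a *search*:

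1. Find the largest $u\le c$ with $I_u\in V(S)$.
2. Let $\ell$ be the literal of $L(S)$ on component $I_u$ with the smallest value.
3. Replace $(S,c,W)$ by $(S\cup\{\ell\},\,u-1,\,W\cdot W_u(\ell))$.

The conjunctions and clocks visited depend only on $g$ and the schedule. If $g\not\equiv0$ has order at most $k$, the walk ends after at most $k$ searches at a conjunction $T$ for which $\partial_Tg$ is the nonzero constant $\theta_T(g)$.

### 4.2 Backward Feature Discovery

Given $m,k,Q,\sigma$ and a confidence parameter $\delta$, set

$$N=m2^k,\qquad\alpha=\frac{\sigma^{2k}}{Q^2},\qquad\Gamma=\frac{4N^2}{\sigma^{2k}},\qquad\eta=\frac{\alpha}{32mk\Gamma},\qquad\rho_0=\Big(\frac{\eta}{4N}\Big)^2,$$

$$b=\lceil\eta d\rceil,\qquad\beta=1-(1-1/d)^b\ge\eta/2,\qquad D=\lceil C_0\,d\log(dN/\eta)\rceil,$$

where $C_0$ is a large absolute constant. Divide the trajectory into

$$n_B=\big\lceil C_0\,\Gamma^2(\alpha\rho_0)^{-2}\log(Ndq/\delta)\big\rceil$$

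consecutive *blocks* of $3kD$ steps. A block is *regular* if every $D$ consecutive steps in it select every component.

BFD keeps an estimate $\hat p$, initially zero. Write $g=p-\hat p$ and $Y_t=\zeta_t-\hat p(X_t)$. It runs $m$ rounds on the same data, using two block statistics defined below.

**Expansion.** Set $\mu(\emptyset)=1$ and all other masses to zero. For $j=0,\dots,k$, *retain* each $S$ with $|S|=j$ and $\mu(S)\ge1/(2N)$. For each such $S$:

1. If $j=k$, set $L(S)=\emptyset$. Otherwise, consider each literal $\ell$ on a component outside $S$. Put it in $L(S)$ if the average of $Z_{S,\ell}$ over blocks is at least $\frac38\alpha(\beta\mu(S))^2$.
2. For each $i\in V(S)$, add $\mu(S)/|V(S)|$ to the mass of the conjunction to which the walk moves when it finds component $i$.

**Weight update.** Take the first retained $T$ with empty link, in a fixed ordering, and stop if there is none. Divide the average of $U_T$ by $\mu(T)$ and round to the nearest fraction $\theta$ with denominator at most $Q$. Add $\theta\phi_T$ to $\hat p$.

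**The statistic $Z_{S,\ell}$.** A *probe* for $(S,\ell)$ from time $t$ runs the walk for $|S|$ searches. It fails unless the walk reaches $S$ through retained conjunctions, so it uses only links already computed. It then makes a *short search*: with current clock $c$, it finds the largest $u\in(c-b,c]$ at which the component of $\ell$ is selected, and fails if there is none. Its value is $W\,W_u(\ell)\,Y_t$ and its final clock is $u-1$.

Run one probe from the last time of the block, and a second from the final clock of the first. Then $Z_{S,\ell}$ is the product of their values. It is zero if either probe fails or the block is not regular.

**The statistic $U_T$.** Run the walk from the last time $t$ of the block. If the block is regular and the walk reaches $T$ through retained conjunctions, set $U_T=WY_t$. Otherwise set $U_T=0$.

### 4.3 Planning

As in [19], the estimate is passed to a planner, the resulting policy is executed, and the new data are passed back. BFD never requests an action. Any planner and any replanning times are allowed, provided the executed process satisfies (A1)–(A3).

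## 5 Theoretical Analysis

### 5.1 Preliminaries

Let $\mathcal F_t$ be generated by $\mathcal H_t$ and the *entire* schedule. By (A1), revealing future indices does not change the conditional laws in (A2) and (A3). Hence, whenever $I_u$ is the component of $\ell$, every function $f$ satisfies

$$E[W_u(\ell)f(X_u)\mid\mathcal F_{u-1}]=\partial_\ell f(X_{u-1}),\qquad|W_u(\ell)|\le1/\sigma.\tag{2}$$

Times determined by the schedule are constants under this conditioning.

The *ideal run* is the run of BFD in which all links and weights are replaced by their true values. It depends on $p$ and the parameters, but not on the data. In that run, $\hat p$ and $g$ are sums of complementary sets of terms of $p$. Since $|\theta_S(p)|=|\partial_Sp(0)|\le2^k$, we have $|Y_t|\le2N$. Therefore $|Z_{S,\ell}|\le\Gamma$ and $|U_T|\le\Gamma$.

To compute probabilities, extend the schedule of a block backward by fictitious i.i.d. uniform indices. Read backward, each search finds a uniform element of $V(S)$ and leaves a fresh i.i.d. sequence behind it. Thus, in the ideal run, $\mu(S)$ is the probability that the walk reaches $S$ with all earlier conjunctions retained.

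In a regular block, each search moves the clock by at most $D$. So $3k$ searches from the end of the block never use a fictitious index. For large $C_0$, a union bound gives

$$\Pr[\text{a given block is not regular}]\le3kD\cdot d\,e^{-D/d}\le\rho_0/8.\tag{3}$$

### 5.2 Convergence of BFD

**Lemma 1.** *At every stage $(S,c,W)$ of the walk of $g$ from time $t$,*

$$E[W\,g(X_t)\mid\mathcal F_c]=\partial_Sg(X_c).$$

*Proof.* The claim holds at the start. Suppose it holds at $(S,c,W)$ and the next search finds $u$ and $\ell$. No component of $V(S)$ is selected during $(u,c]$, so (F1) gives $\partial_Sg(X_c)=\partial_Sg(X_u)$. The factor $W_u(\ell)$ is $\mathcal F_c$-measurable. Conditioning first on $\mathcal F_c$ and then using Eq. 2,

$$E[W_u(\ell)\,W\,g(X_t)\mid\mathcal F_{u-1}]=E[W_u(\ell)\,\partial_Sg(X_u)\mid\mathcal F_{u-1}]=\partial_{S\cup\{\ell\}}g(X_{u-1}).\qquad\square$$

The next lemma shows that no controller can keep a nonzero derivative at zero.

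**Lemma 2.** *Let $h\not\equiv0$ have order at most $k$, with all nonzero weights at least $1/Q$ in absolute value. If the walk of $h$ from $t$ ends with clock at least $t_0$, then $E[h(X_t)^2\mid\mathcal F_{t_0}]\ge\alpha$.*

*Proof.* Let the walk end at $T$ with multiplier $W$. Lemma 1 gives $E[Wh(X_t)\mid\mathcal F_{t_0}]=\theta_T(h)\ne0$. Since $|W|\le\sigma^{-k}$, it follows that $E[\,|h(X_t)|\mid\mathcal F_{t_0}]\ge\sigma^k/Q$. Apply Jensen's inequality. $\square$

**Lemma 3.** *Consider a test $(S,\ell)$ of the ideal run and a block beginning after time $t_0$. Put $\rho=(\beta\mu(S))^2\ge\rho_0$. If $\ell\in L(S)$, then $E[Z_{S,\ell}\mid\mathcal H_{t_0}]\ge\frac58\alpha\rho$. Otherwise, $|E[Z_{S,\ell}\mid\mathcal H_{t_0}]|\le\frac18\alpha\rho$.*

*Proof.* The block's extended schedule is independent of $\mathcal H_{t_0}$. On it, both probes succeed with probability $\rho$.

Call a successful pair of probes *clean* if no step skipped by either short search selects a component of $V(\emptyset)$. Each short search skips at most $b-1\le\eta d$ steps. Given success and the positions found, the skipped indices are uniform on the $d-1$ components other than that of $\ell$. Since $|V(\emptyset)|\le mk$,

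$$\Pr[\text{successful but not clean}]\le\rho\cdot\frac{2\eta d\,mk}{d-1}\le4\eta mk\rho=\frac{\alpha\rho}{8\Gamma}.\tag{4}$$

These schedules contribute at most $\alpha\rho/8$ in absolute value to the mean of $Z_{S,\ell}$.

Now fix a regular schedule on which the pair is successful and clean. Put $h=\partial_{S\cup\{\ell\}}g$. Let the first probe have value $A$ and final clock $c$. Let the second have value $A'$ and final clock $c'<c$.

A clean short search skips no component of $V(S)$, by (F2). The induction step of Lemma 1 therefore applies to it as well. By (A3), we may replace each $Y_t$ by $g(X_t)$ in the conditional mean of its own probe. This gives

$$E[A\mid\mathcal F_c]=h(X_c),\qquad E[A'\mid\mathcal F_{c'}]=h(X_{c'}).$$

Consider any step in $(c',c]$. If the second probe stops there, the step selects a component of $S\cup\{\ell\}$. If the probe skips it, the step selects a component outside $V(S')$ for some $S'\subseteq S$. In either case $h$ does not depend on that component, by (F1) and (F2). Hence $h(X_c)=h(X_{c'})$, whatever the controller does. As $A'$ is $\mathcal F_c$-measurable,

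$$E[AA'\mid\mathcal F_{c'}]=E[A'h(X_{c'})\mid\mathcal F_{c'}]=h(X_{c'})^2.\tag{5}$$

If $\ell\notin L(S)$, then $h\equiv0$ by (F3), which proves the second claim.

If $\ell\in L(S)$, then $h\not\equiv0$, and its nonzero weights are weights of $p$ by Eq. 1. The two probes used at most $2k$ searches, so the walk of $h$ from $c'$ ends with clock at least $t_0$. Lemma 2 and Eq. 5 give $E[AA'\mid\mathcal F_{t_0}]\ge\alpha$. By Eqs. 3 and 4, the regular, successful and clean schedules have probability at least $3\rho/4$. The mean is therefore at least $\frac34\alpha\rho-\frac18\alpha\rho$. $\square$

**Lemma 4.** *Every round of the ideal run retains a conjunction with empty link. After $m$ rounds, $\hat p=p$.*

*Proof.* The walk visits only $\emptyset$ and subsets of conjunctions of $p$. There are at most $N$ of these. The probability that a given $S$ is the first non-retained conjunction visited is $\mu(S)<1/(2N)$. With probability at least $1/2$, the walk therefore ends at a retained conjunction, whose link is empty.

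If $g\not\equiv0$, every retained conjunction with empty link has a nonzero weight in $g$. The round removes one such term and changes no other. If $g\equiv0$, the round changes nothing. $\square$

**Theorem 1.** *Let $p\in\mathcal P(m,k,Q)$. For every initial state and every controller satisfying (A1)–(A3), BFD returns $\hat p=p$ with probability at least $1-\delta$. It uses*

$$d\,\log d\,\log(d/\delta)\,(mQ\sigma^{-k})^{O(1)}$$

*steps of a single trajectory, where the exponent is an absolute constant.*

*Proof.* The ideal run calls for at most $mN(dq+1)$ statistics, all specified independently of the data and bounded by $\Gamma$. Apply the Azuma–Hoeffding inequality across blocks and take a union bound. With probability at least $1-\delta$, the average of each statistic differs from the average of its conditional means by less than $\alpha\rho_0/4$.

On this event we show by induction that the actual run agrees with the ideal run. Each link test is correct by Lemma 3.

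For the weight update, $\partial_Tg$ is the constant $\theta_T(g)$. Lemma 1 and (A3) show that $E[U_T\mid\mathcal H_{t_0}]$ equals $\theta_T(g)$ times the probability that the block is regular and the walk reaches $T$ through retained conjunctions. By Eq. 3, this probability is within $\rho_0/8$ of $\mu(T)$. After division by $\mu(T)\ge1/(2N)$, the estimation error is at most

$$2N\big(2^k\rho_0/8+\alpha\rho_0/4\big)\le N^2\rho_0=\eta^2/16<1/(2Q^2).$$

Distinct fractions with denominators at most $Q$ differ by at least $1/Q^2$, so rounding returns $\theta_T(g)$.

Lemma 4 now gives $\hat p=p$. The trajectory length is $3kDn_B$, which has the stated form because $2\le q\le1/\sigma$. $\square$

**Corollary 1.** *Suppose that the MDP is known apart from $p$ and that the planner solves the model it is given. After the number of steps in Theorem 1, with probability at least $1-\delta$, the planner returns a policy that is optimal from every state. If $m,k,Q$ are unknown, the loop can be run so that almost surely the estimate is exact and the planned policy is optimal from some finite time onward.*

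*Proof.* The first claim holds because the planner receives the true model. For the second, run BFD at times $t=2^j$ with

$$\delta=t^{-2},\qquad m=Q=B_t,\qquad k=\lfloor\log_{1/\sigma}B_t\rfloor,$$

where $B_t\ge1/\sigma$ is the largest integer for which $t$ steps suffice. Skip the run if there is no such integer. Since $B_t\to\infty$, these parameters are eventually valid. The Borel–Cantelli lemma completes the proof. $\square$

Thus the optimal adaptive planning criterion of [19] is met in finite time, with the loop closed throughout.

The logged probabilities enter only through Eq. 2, and they can be replaced by a record of exploration. Suppose that at each step an observed independent coin, with probability $q\sigma$, forces the selected component to take a uniform value. Then

$$W_u(\ell)=\sigma^{-1}\,\mathbf 1[\text{coin at }u]\,\big(\mathbf 1[X_u(i)=v]-\mathbf 1[X_u(i)=0]\big)$$

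satisfies Eq. 2. Theorem 1 then holds even when the controller is entirely unknown.

### 5.3 Time Complexity

Each level has total mass at most one, so it retains at most $2N$ conjunctions even if tests fail. BFD therefore computes $O(mkNdq)$ statistics, each in one pass over the data. For fixed $\delta$, the total is $\tilde O(d^2)(mQ\sigma^{-k})^{O(1)}$ arithmetic operations.

A factor of $\sigma^{-k}$ is necessary. Start from the zero state, and let each binary update produce a one with probability $\sigma$. A conjunction $T$ of order $k$ is then active with probability at most $\sigma^k$ at each step. Distinguishing $p=0$ from $p=\phi_T$ takes $\Omega(\sigma^{-k})$ steps.

## 6 Lower Bound Study

One might expect that, for approximate estimation, small weights could be ignored and $Q$ removed from the bound. We construct domains showing that this is false.

Throughout, $q=2$, $\sigma=1/8$, and $J$ is a fixed positive integer. The parameter $n$ tends to infinity through the powers of a fixed power of two, chosen so that all group sizes and targets below are integers. Constants in $O(\cdot)$ may depend on $J$ and the other fixed integers, but not on $n$ or $d$.

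### 6.1 Steering a Group of Components

Take a group of $M$ components, and let $C$ be the number equal to one. The controller holds an integer *target* $z\in[M/2,3M/4]$. When a member is selected, it receives value one with probability $7/8$ if $C<z$, and with probability $1/8$ otherwise.

Initially $C=z$. The target may change adaptively by at most $\Delta\ge16$, at prescribed times that are at least $L\ge32d\Delta/M$ steps apart. The group is *settled* before the first prescribed time, and whenever at least $L$ steps have passed since the most recent one. The following is a standard exponential drift argument [13].

**Lemma 5.** *At any given time, except with probability $768e^{-M^{1/4}/16}$, we have $|C-z|\le M^{1/4}$ if the group is settled, and $|C-z|\le\Delta+M^{1/4}$ otherwise.*

*Proof.* If $C\ne z$, an update of a uniform member changes $|C-z|$ by at most one, and by at most $-1/8$ in expectation. Put $\Phi=e^{|C-z|/16}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, each group update satisfies $E[\Phi']\le(1-1/256)\Phi+1$. The added one covers the case $C=z$.

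A step selects the group with probability $M/d$. After $u$ steps with a fixed target,

$$E[\Phi_{t+u}]\le e^{-uM/(256d)}E[\Phi_t]+256.$$

A target change multiplies $\Phi$ by at most $e^{\Delta/16}$, while $L$ steps contribute a factor of at most $e^{-\Delta/8}$. By induction, $E\Phi\le512$ at settled times and $E\Phi\le768e^{\Delta/16}$ at all times. Apply Markov's inequality. $\square$

Groups will be read through the polynomial

$$F_R(u)=\sum_{j=R}^{2R-1}\binom{2R-1}{j}u^j(1-u)^{2R-1-j}.$$

It has integer coefficients and maps $[0,1]$ into itself. Near either $\xi\in\{0,1\}$, it satisfies $F_R(u)-\xi=O(|u-\xi|^R)$.

### 6.2 Tracking an Arbitrary Function

With the help of feedback, a sparse polynomial can follow any function of a small set of components.

**Lemma 6.** *Fix $R\ge2$, and put $r=JR$ and $M=n^{8/R}$. Let $y_t$ be the values of $w$ components under any controller, where $(2w+1)^r\le M^{1/8}$. For every $e:\{0,1\}^w\to[-1,1]$ there are at most $M^2-w$ new components, an initial state and a controller for them, and a polynomial $H$, such that*

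$$\Pr\big[\,|H(X_t)-e(y_t)|>1/n\,\big]\le n^{-J}\quad\text{for every }t.$$

*Moreover, $H$ has order $O(1)$ and at most $n^{33}$ terms, its weights are multiples of $n^{-18}$, and $|H|\le n^{17}$ everywhere.*

*Proof.* A *switch* is a group of $M$ components with $\Delta=\sqrt M$ and $L=\lceil32d/\sqrt M\rceil$. It stores a bit $\xi$ by using the target $M/2+\xi\Delta$. Its output is $F_R((C-M/2)/\Delta)$. This polynomial has $O(n^{16})$ terms, weights that are multiples of $n^{-8}$, and absolute value $O(n^8)$ everywhere. On the event of Lemma 5, its output is $O(1)$, and it is $\xi+O(n^{-2})$ when the switch is settled.

A *register* consists of $2\log_2n$ switches with outputs $o_l$. Its value is $-2^r+2^{r+1}\sum_l2^{-l}o_l$. When settled, it can store any number in $[-2^r,2^r]$ with error $O(n^{-2})$.

A *buffer* has one register for each product of at most $r$ factors $y_i$ or $1-y_i$ on distinct components. Its value is the sum of these products, each multiplied by its register. The number of products is $K\le(2w+1)^r\le\sqrt n$.

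To *load* a buffer at a point $y^*$, use the identity

$$e(y)=\sum_{|U|\le r}c_U\prod_{i\in U}\mathbf 1[y_i\ne y_i^*],\qquad c_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}e(y^*\oplus U').$$

It holds whenever $y$ is within Hamming distance $r$ of $y^*$, and $|c_U|\le2^r$. Set the targets to store these coefficients, with zero in the other registers. Once settled, the buffer equals $e(y)+O(n^{-3/2})$ on that ball.

Take two buffers $B_0,B_1$ and a selector switch with output $\lambda$. Define

$$H=(1-\lambda)B_0+\lambda B_1.$$

Initially all groups are at their targets, $B_0$ is loaded at $y_0$, and the selector stores zero. The controller cycles through four phases of $L$ steps, beginning each with one operation:

1. Load $B_1$ at the current $y$.
2. Set the selector to one.
3. Load $B_0$ at the current $y$.
4. Set the selector to zero.

Fix $t$. Suppose that Lemma 5 holds for all switches at time $t$, and that at most $r$ of the preceding $4L$ steps selected one of the $w$ old components.

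In phases 2 and 4, both buffers are settled and were loaded at most $4L$ steps earlier. Both equal $e(y_t)+O(n^{-3/2})$, and $\lambda=O(1)$. In phases 1 and 3, the selected buffer has the same accuracy. The other buffer has value $O(K)$ and is multiplied by $O(n^{-2})$. In every phase, $H(X_t)=e(y_t)+O(n^{-3/2})$.

The switch conditions fail with superpolynomially small probability. The remaining condition fails with probability at most

$$(4Lw/d)^{r}\le(132w/\sqrt M)^r\le M^{-r/4}=n^{-2J}.$$

There are $O(KM\log n)$ new components, and $K\le M^{1/8}$. The polynomial $H$ has $O(Kn^{32}\log n)$ terms and absolute value $O(Kn^{16})$. Its weights are multiples of $n^{-8}n^{-8}n^{-2}$. The stated bounds follow for large $n$. $\square$

### 6.3 Storing a Bit Accurately

Each application of Lemma 6 can cancel the error left by the previous one. The accuracy gains multiply, while the numbers of terms only add.

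**Lemma 7.** *There is a polynomial $G$ on at most $n^8$ components, of order $O(1)$, with at most $n^{337}$ terms and weights that are multiples of $n^{-(336+J)}$. Its values lie in $[-1/n,1+1/n]$, and it takes a value of at least $1-1/n$.*

*There are also an initial state and a controller with the following property. Let a command bit $\xi$ change at prescribed times at least $8d$ steps apart. Before the first such time, and whenever at least $8d$ steps have passed since the last one, $E|G(X_t)-\xi|=O(n^{-J})$.*

*Proof.* Put $R_J=2$ and $R_{j-1}=32JR_j^2$. Put $a_j=n^{-20-j}$.

Begin with a group of $M_0=n^{28/R_0}$ components and target $M_0/2+\xi M_0/4$. Lemma 5 applies with $L=8d$. Let

$$u=2C/M_0-1,\qquad G_0=F_{R_0}\big((4u^3-3u)^2\big).$$

Then $G_0$ takes values in $[0,1]$ and equals $\xi$ at the target. It has $O(n^{336})$ terms, with weights that are multiples of $n^{-336}$. At a settled time, except with superpolynomially small probability,

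$$|G_0-\xi|=O(M_0^{-3R_0/4})=O(n^{-21})\le a_0.$$

Suppose $G_{j-1}$ has been built on $w\le n^{28/R_{j-1}}$ components. If $G_{j-1}(y)$ is within $a_{j-1}$ of some $\xi'\in\{0,1\}$, put $e(y)=(G_{j-1}(y)-\xi')/a_{j-1}$. Otherwise put $e(y)=0$. Lemma 6 applies with $R=R_j$, because

$$(2w+1)^{JR_j}=O(n^{7/(8R_j)})\le n^{1/R_j}.$$

Let $H_j$ be the resulting polynomial, and set $G_j=G_{j-1}-a_{j-1}H_j$. This uses at most $n^{16/R_j}$ components, so the induction continues.

If $|G_{j-1}-\xi|\le a_{j-1}$ and the tracking bound holds, then $|G_j-\xi|\le a_j$. Thus at a settled time, $G=G_J$ is within $a_J$ of $\xi$ except with probability $O(n^{-J})$.

Everywhere, $|G-G_0|\le\sum_ja_{j-1}n^{17}\le1/n$. This gives the claims about the range and the expectation. The bounds on terms and weights follow by summing over the $J$ corrections. $\square$

### 6.4 Results

**Theorem 2.** *For every $c$ there is an order $k$ with the following property. For arbitrarily large $d,m,Q$ with $Q\ge(dm)^c$, there are a controller, an initial state and $p^0,p^1\in\mathcal P(m,k,Q)$ such that any estimator achieving $\|\hat p-p\|_\infty\le1/5$ with probability at least $2/3$, for both choices of $p$, needs at least $\sqrt Q$ steps.*

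*Proof.* Take $J\ge\max(346c,337)$, and set $d=n^8$, $m=n^{338}$ and $Q=4n^{336+J}$. Use Lemma 7 with the command fixed at zero, and update any unused components uniformly. Let

$$p^0=\tfrac14,\qquad p^1=\tfrac14+\tfrac12G.$$

These functions differ by more than $2/5$ at some state, so the estimator must distinguish them.

The controller ignores the events. We can therefore couple the two logs so that they share their schedules, states and update probabilities. Their event indicators differ with probability $O(n^{-J})$ per step. Reaching total variation distance $1/3$ takes $\Omega(n^J)$ steps, which exceeds $\sqrt Q$ for large $n$. $\square$

This concealed error matters for planning. Under the policy that commands the bit to one, the event rates of the two models differ by about $1/2$.

A *$j$-junta* is a Boolean function that depends on at most $j$ of its inputs. The next result shows that restricting attention to the data-collecting policy does not remove the difficulty.

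**Theorem 3.** *For all positive integers $j,c$ there is an order $k$ such that the following holds for large $h$. For every $j$-junta $f$ and distribution $\mathcal D$ on $\{0,1\}^h$, there are a controller and an event probability $p$ of order at most $k$, with $dm\le h^{700}$, such that for every multiple $T\le h^c$ of $32d$:*

1. *A $T$-step log can be simulated to total variation distance $o(1)$ from examples $(z,f(z))$ with $z\sim\mathcal D$, in time $(hT)^{O(1)}$ with an absolute exponent.*
2. *Any $\hat p$ with mean squared error at most $\varepsilon$ over an independent $T$-step run yields a randomized predictor for $f$ with error at most $100\varepsilon+o(1)$ under $\mathcal D$.*

*Proof.* Put $J=j(c+1)$, and let $n=\Theta(h^{1/j})$ be admissible. Take $h+1$ disjoint copies $G^{(0)},\dots,G^{(h)}$ of the construction in Lemma 7. With $\tilde f$ the multilinear extension of $f$, let

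$$p=\tfrac14+\tfrac12\,G^{(0)}\,\tilde f\big(G^{(1)},\dots,G^{(h)}\big).$$

For large $h$, this takes values in $[0,1]$. It has constant order, with $d=O(h^9)$ and $m=O(n^{337(j+1)})=O(h^{674})$.

Divide time into epochs of four quarters, each lasting $8d$ steps. At the start of an epoch, draw $z\sim\mathcal D$ and command copy $i\ge1$ to store $z_i$. Copy $0$ starts at zero. Command it to one at the start of the second quarter, and back to zero at the start of the fourth. The state process does not depend on $f$, and it can be simulated exactly in polynomial time.

In the first quarter, copy $0$ is settled at zero, so $E|p(X_t)-\frac14|=O(n^{-J})$. In the other quarters, the data copies are settled. Since $\tilde f$ depends on at most $j$ of them,

$$E\big|p(X_t)-\tfrac14-\tfrac12G^{(0)}(X_t)f(z)\big|=O(n^{-J}).$$

Drawing the events from these two approximations requires only the label $f(z)$. The total variation error is $O(Tn^{-J})=O(1/h)$. This proves the first claim.

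To predict $f(z)$, simulate a fresh state trajectory with $z$ inserted in a uniformly random epoch. Choose a uniform time in that epoch's third quarter, and output one if $\hat p>1/2$ at that state.

Except with probability $o(1)$, the true $p$ there is within $1/20$ of $\frac14+\frac12f(z)$. A mistake then forces $|\hat p-p|\ge1/5$. The mean squared error over third quarters is at most $4\varepsilon$, so Markov's inequality proves the second claim. $\square$

Consequently, an estimator reaching small constant error on these domains in time $F(k)(dm)^{O(1)}$, for any function $F$, would learn $j$-juntas under every distribution with an exponent independent of $j$. No such algorithm is known. See [20] for cryptographic evidence that distribution-free junta learning is hard.

## 7 Conclusion

Sparse state-correlated uncertainty can be identified exactly from a single closed-loop trajectory, at a cost polynomial in $d$, $m$, $Q$ and $\sigma^{-k}$, however the planner reacts to what it sees. Polynomial dependence on $Q$ and on $\sigma^{-k}$ is necessary.

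The guarantee requires randomly ordered single-component updates, noise in every component, and a record of either update probabilities or exploration steps. It does not cover simultaneous updates, such as those in the search and track benchmark of [19], and it does not reduce the cost of solving a known MDP. We have not optimized the exponents. Whether the record of update probabilities can be dropped altogether remains open.
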